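# Multigrid Depth Up-Scaling: Near-Linear Training Cost for Transformers at a Fixed Training Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Training $L$ blocks on $D$ samples takes $LD$ block evaluations. We ask whether depth up-scaling can remove this product. We consider smooth residual networks, including pre-norm Transformers, with residual scale $1/L$, independent bounded initialization and fixed embeddings. They are trained by smoothly clipped online SGD with a fixed sum of step sizes. An ordinary run with $L=D=N$ costs $N^2$ and comes within $\mathcal O(N^{-1})$ of the infinite-depth, infinite-data model, in both expected test loss and KL divergence. We interleave the blocks of many small, independent training runs into one network of depth $\mathcal O(N\log^2N)$. Without further training, it has error $\mathcal O(N^{-1}\log^2N)$, and its total training cost is $\mathcal O(N\log^2N)$. The constants depend only on the training horizon and on regularity bounds. A budget $B$ therefore buys error $\widetilde{\mathcal O}(B^{-1})$. In the worst case over this class of residual networks, no method achieves $o(B^{-1})$, while growth by stacking or concatenation with standard gradient updates has error $\Omega(B^{-1/2})$ under every schedule.

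## 1 Introduction

Compute-optimal training starts from an accounting identity: cost is model size times data size (Kaplan et al., 2020; Hoffmann et al., 2022). *Depth up-scaling* tries to pay less by doing part of the work in a shallower model. In practice the deeper model is obtained by copying blocks, through in-place *stacking* or through *concatenation*, and the measured savings are substantial (Du et al., 2024; Bu, 2025).

Anonymous (2027) explains why stacking is safe. When residuals are of order $1/L$, scaled stacking changes the predictions and normalized gradients of a depth-$L$ Transformer by $\mathcal O(L^{-1})$. That work views stacking as a single coarse-to-fine transfer in a multigrid method. It leaves open whether coarse-grid corrections give rigorous complexity bounds and provable savings for nonlinear Transformers. Multigrid training of residual networks has been studied experimentally (Chang et al., 2018; Gaedke-Merzhäuser et al., 2020). The convergence guarantees for growth that we know of concern deep linear networks or convex objectives (Agarwal et al., 2024; Bu, 2025).

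A saving requires more than reproducing the *small* model. The up-scaled network should behave like the *large model that we could not afford to train*. The infinite-depth limit makes this target precise. A residual network trained from independent initialization converges to a mean ODE, with fluctuations of order $L^{-1/2}$ (Chizat, 2025; see Gibson & Reisinger, 2026, for Transformers). The expected loss after $D$ samples differs from its limit by $\mathcal O(1/L+1/D)$, as in the variance-limited scaling laws of Bahri et al. (2024). Ordinary training thus reaches error $\varepsilon$ at cost $\mathcal O(\varepsilon^{-2})$.

We show that nearly all of this cost is avoidable. The model needs many blocks and many samples, but most blocks need to meet only a few samples.

| Method | Worst-case cost of error $\varepsilon$ |
|---|---|
| Training from scratch | $\Theta(\varepsilon^{-2})$ |
| Best schedule of stacking or concatenation | $\Theta(\varepsilon^{-2})$ |
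| Multigrid up-scaling (this paper) | $\mathcal O(\varepsilon^{-1}\log^4(1/\varepsilon))$ |
| Any method | $\Omega(\varepsilon^{-1})$ |

The table refers to a fixed training horizon and to the class of problems in Section 2. Definition 3 specifies the procedures in the second row.

Our allocation of work is that of multi-index Monte Carlo (Haji-Ali et al., 2016), with the particle splitting of Haji-Ali & Tempone (2018). Those methods add up the outputs of many simulations. Here the result must be a single Transformer, in which blocks from unrelated runs act on each other's outputs. We prove that the multilevel cancellation holds block by block and survives this composition.

**Contributions.**

1. We define a two-grid correction that halves both the depth and the training sequence. Its mean and its mean-square size are both $\mathcal O(1/(LD))$ (Proposition 2).
2. We assemble such corrections into one network that matches a run of cost $N^2$, up to a logarithmic factor in accuracy, at cost $\mathcal O(N\log^2N)$ (Theorem 2). The proof needs no convexity and no linearization around the initialization.
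3. We prove the two lower bounds in the table, for a smooth residual block built for the purpose (Theorem 3).

## 2 Background

### Gated Transformer Dynamics

Let $X$ and $\Theta$ be the Euclidean spaces of hidden states and block parameters. Write $\Theta_r$ for the closed ball of radius $r$ in $\Theta$. A block with parameters $\theta$ and *gate* $a\in[-1,1]$ maps $x$ to $x+af(x,\theta,a)$. For a serial Transformer block with attention branch $\boldsymbol A$ and feed-forward branch $\boldsymbol F$,

$$f(x,\theta,a)=\boldsymbol A(x,\theta)+\boldsymbol F\big(x+a\boldsymbol A(x,\theta),\theta\big).$$

A gate of either sign can be absorbed into the two output projections, so a gated Transformer is an ordinary Transformer. Put $f_0(x,\theta):=f(x,\theta,0)$.

A sample $(z,y)\sim P$ consists of an embedded input $z\in X$ and a next token $y$. A fixed readout gives probabilities $p(y|x)$ and the loss $\ell(x,y)=-\log p(y|x)$. With gates $a=(a_1,\dots,a_L)$, the forward and backward passes are

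$$\begin{aligned}
x_0&=z, & x_k&=x_{k-1}+a_kf(x_{k-1},\theta_k,a_k),\\
\lambda_L&=\nabla_x\ell(x_L,y), & \lambda_{k-1}&=\lambda_k+a_k\,\partial_xf(x_{k-1},\theta_k,a_k)^{\top}\lambda_k .
\end{aligned}\tag{1}$$

The gradient with respect to $\theta_k$ is $a_kg_k$, where $g_k:=\partial_\theta f(x_{k-1},\theta_k,a_k)^\top\lambda_k$. Blocks are initialized independently from a law $P_0$. Given step sizes $b=(b_1,\dots,b_D)$, step $l$ draws a fresh sample and updates

$$\theta_k\leftarrow\theta_k+b_l\,U(\theta_k,g_k),\qquad k=1,\dots,L.\tag{2}$$

Fix a *training horizon* $T>0$. The *standard $(L,D)$ run* uses $a_k=1/L$ and $b_l=T/D$. We write $x^{L,D}(z)$ for the terminal state of the resulting network. One unit of *cost* is the forward pass, backward pass and update of one block on one sample, so this run costs $LD$.

**Assumption 1.** *The law $P_0$ is supported in $\Theta_{R_0}$. The update $U$ is $C^4$, and its derivatives of orders $0$ to $4$ are bounded by $K_U$.*

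An example is $U=-\chi(g+\kappa\theta)$, where $\kappa\ge0$ is a weight decay and $\chi$ is a smooth clipping map equal to the identity on a large ball. All parameters then stay in $\Theta_R$, with $R:=R_0+K_UT$.

**Assumption 2.** *The map $f$ is $C^5$, and its derivatives of orders $0$ to $5$ are bounded by $K_f$ on $X\times\Theta_{3R}\times[-1,1]$. Each $\ell(\cdot,y)$ is $C^5$, and its derivatives of orders $1$ to $5$ are bounded by $K_f$.*

Derivatives are measured in operator norm. Assumption 2 holds for pre-norm Transformers with softmax attention, smooth activations and a final normalization, because a normalization layer with a positive stabilizer is bounded together with all its derivatives.

Throughout, $C$ denotes a constant that depends only on $R_0,K_U,K_f$ and $T$. Width, context length and vocabulary size enter only through these numbers. The data law $P$ is arbitrary.

### Infinite-Depth View of Training

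Let $\mathcal T$ be the set of $C^2$ functions $\varphi:X\to\mathbb R$ whose first and second derivatives are bounded by $1$. The next statement is a weak-error form of the mean ODE limit of Chizat (2025). We prove it because we need the rate in both $L$ and $D$.

**Theorem 1 (Reference model).** *Under Assumptions 1 and 2, there is a probability measure $\nu=\mathrm dt\,\nu_t(\mathrm d\theta)$ on $[0,1]\times\Theta_R$ with the following property. Let*

$$\dot{\mathbf x}(t)=\int f_0(\mathbf x(t),\theta)\,\nu_t(\mathrm d\theta),\qquad \mathbf x(0)=z,\qquad x^\infty(z):=\mathbf x(1).\tag{3}$$

*For all powers of two $L,D$, all $z\in X$ and all $\varphi\in\mathcal T$,*

$$\big|\mathbb E\varphi(x^{L,D}(z))-\varphi(x^\infty(z))\big|\le C\,(L^{-1}+D^{-1}).$$

**Definition 1 (Errors).** *For a random network with terminal state $\hat x(z)$, set*

$$\operatorname{err}(\hat x):=\sup_{z\in X,\ \varphi\in\mathcal T}\big|\mathbb E\varphi(\hat x(z))-\varphi(x^\infty(z))\big|.$$

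*With a fresh sample $(z,y)\sim P$, its loss gap and prediction gap are*

$$\Delta_{\rm loss}:=\mathbb E\big[\ell(\hat x(z),y)-\ell(x^\infty(z),y)\big],\qquad \Delta_{\rm KL}:=\mathbb E\,D_{\rm KL}\big(p(\cdot|x^\infty(z))\,\big\|\,p(\cdot|\hat x(z))\big).$$

**Proposition 1.** *Under Assumptions 1 and 2, both $|\Delta_{\rm loss}|$ and $\Delta_{\rm KL}$ are at most $K_f\operatorname{err}(\hat x)$.*

## 3 Multigrid Depth Up-Scaling for Transformers

### 3.1 Two-Grid Corrections

By (3), the reference model depends only on the distribution of trained blocks at each depth. Pooling blocks from many small runs reduces the sampling noise in this distribution. It leaves the bias that comes from training a shallow network on few samples. We remove that bias with differences between coupled runs.

**Definition 2 (Correction of level $(i,j)$).** *Let $L=2^i$ and $D=2^j$.*

1. *Independently draw $L$ initial blocks, $D$ samples, and depth coordinates $\tau_k$ uniform on $((k-1)/L,\,k/L)$.*
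2. *If $i\ge1$, group the blocks into consecutive pairs. A fair coin for each pair sends one block to a first half-network and the other to a second.*
3. *If $j\ge1$, group the samples into consecutive pairs. A fair coin for each pair selects one sample for a half-sequence.*
4. *Train the full network and both half-networks on the full sequence and, separately, on the half-sequence. Each run starts from the blocks of step 1 and uses the standard gates and step sizes for its own size.*

*Block $k$ now has trained versions $\theta_k^{ee'}$ with $e,e'\in\{0,1\}$. Here $e=1$ means that it was trained in its half-network, and $e'=1$ means that it was trained on the half-sequence. Only $e=0$ occurs if $i=0$, and only $e'=0$ occurs if $j=0$. Define*

$$\mu_{ij}:=\frac1L\sum_{k=1}^L\sum_{e,e'}(-1)^{e+e'}\delta_{(\tau_k,\theta_k^{ee'})},\qquad u_k:=\sum_{e,e'}(-1)^{e+e'}f_0(\cdot,\theta_k^{ee'}).$$

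A correction costs at most $3LD$. We call $\tau_k$, together with the versions of block $k$, a *slot*. The vector field $u_k$ is the net residual of that slot.

For a vector field $u$, let $\|u\|$ be the largest supremum norm among its derivatives of orders $0,1,2$. The *size* of a correction is $M_{ij}:=L^{-1}\sum_k\|u_k\|$.

To measure its mean we use *probes*. A probe is a function $\psi(t,\theta)$ with values in a Euclidean space that is $C^4$ in $\theta$ and jointly continuous except at finitely many $t$. We require its norm $\|\psi\|_*$, the supremum on $[0,1]\times\Theta_R$ of its $\theta$-derivatives of orders $0$ to $4$, to be finite.

Finally, let $\nu_{ij}:=\mathbb E\,L^{-1}\sum_k\delta_{(\tau_k,\theta_k^{00})}$ be the mean block distribution of a standard run. Set $\nu_{ij}:=0$ if an index is negative.

**Proposition 2 (Two-grid consistency).** *Under Assumptions 1 and 2, for all $i,j\ge0$:*

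*(a) $\mathbb E\mu_{ij}=\nu_{ij}-\nu_{i-1,j}-\nu_{i,j-1}+\nu_{i-1,j-1}$;*

*(b) $\big|\mathbb E\int\psi\,\mathrm d\mu_{ij}\big|\le C\|\psi\|_*\,2^{-i-j}$ for every probe $\psi$;*

*(c) $M_{ij}\le C$ and $\mathbb EM_{ij}^2\le C\,2^{-i-j}$.*

Theorem 1 bounds the error of a run by the *sum* of $1/L$ and $1/D$. Proposition 2 bounds a correction by their *product*. Corrections that are both deep and long can therefore be omitted, and these are exactly the expensive ones.

### 3.2 Depth Up-Scaling via Interleaving

Let $N=2^n$. There are $J:=(n+1)(n+2)/2$ levels with $i+j\le n$. The *multigrid network* $\hat x^N$ is built in three steps.

1. **Train.** For each level with $i+j\le n$, generate $N2^{-i-j}$ corrections. All corrections are independent.
2. **Stack.** Turn each slot into a group of at most four consecutive blocks $\theta_k^{ee'}$, with gates $(-1)^{e+e'}/N$. Repeat the group $2^j$ times in place.
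3. **Interleave.** Arrange all slots in increasing order of their depth coordinates.

The resulting network is not trained further.

**Theorem 2 (Near-linear training cost).** *Under Assumptions 1 and 2, for every $N=2^n$ the network $\hat x^N$ has depth at most $4JN$, costs at most $3JN$, and satisfies*

$$\operatorname{err}(\hat x^N)\le C\,\frac JN .$$

*Consequently, for every budget $B\ge3$ there is a multigrid network of cost at most $B$ with*

$$|\Delta_{\rm loss}|+\Delta_{\rm KL}\le C\,\frac{\log^4B}{B}.$$

Together with Theorem 1, this shows that $\hat x^N$ and the standard $(N,N)$ run have the same expected test loss up to $\mathcal O(N^{-1}\log^2N)$. The latter costs $N^2$, while no individual run used for $\hat x^N$ costs more than $N$.

The construction is also progressive. To pass from $N$ to $2N$, keep every block and halve its gate. Then double the number of corrections on each existing level, add the levels with $i+j=n+1$, and insert the new slots at their depth coordinates. All earlier work is reused.

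### 3.3 Lower Bounds

We compare Theorem 2 with arbitrary methods and with the usual growth operators.

**Definition 3 (Growth by copying).** *A copying procedure maintains one network. It starts with a predetermined number of blocks, whose parameters lie in the support of $P_0$. It may duplicate blocks, reorder them and reset their gates at any time, but it never deletes a block. Every sample that it reads passes through the whole current network. Updates are arbitrary but zero-respecting: an initially zero coordinate of a block stays zero until that coordinate of $g_k$ has been nonzero in the block or in one of its ancestors.*

The zero-respecting condition is that of Carmon et al. (2020). It holds for SGD, momentum and AdamW. Definition 3 covers training from scratch, direct stacking, scaled stacking and concatenation, with any growth times, growth factors and learning rates. It does not cover the insertion of freshly initialized blocks.

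**Theorem 3 (Optimality and separation).** *There are absolute constants $R_0,K_U,K_f,T$ for which the following holds. For every integer $B\ge1$ and each item below, there are $f,\ell,P_0,U$ satisfying Assumptions 1 and 2, and two data laws, such that:*

*(a) every procedure that reads at most $B$ samples has $\min\{\Delta_{\rm loss},\Delta_{\rm KL}\}\ge\dfrac1{1000B}$ under one of the two laws;*

*(b) every copying procedure of cost at most $B$ has $\min\{\Delta_{\rm loss},\Delta_{\rm KL}\}\ge\dfrac1{2000\sqrt B}$ under one of the two laws.*

*The procedure may know everything except which of the two laws generates the data.*

The dimension of these instances grows with $B$. The constants of Theorems 1 and 2 are uniform over them, so the upper and lower bounds concern the same class of problems.

Part (b) expresses a dilemma. A procedure that starts shallow lacks distinct features, and copies do not supply them. A procedure that starts deep pays for that depth on every sample.

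## 4 Conclusions

At a fixed training horizon, and under Assumptions 1 and 2, the cost of training a deep residual network need not be the product of depth and sample size. Two-grid corrections in depth and training time, assembled by stacking and interleaving, reduce the cost of error $\varepsilon$ from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ up to logarithms. This exponent is optimal in the worst case, and copying procedures cannot attain it. In this regime, the results answer the complexity question of Anonymous (2027).

## 5 Discussions

The telescoping sum behind our construction comes from the sparse-grid combination technique (Griebel et al., 1992) and multilevel Monte Carlo (Giles, 2008). Splitting a particle system into halves is a known way to estimate mean-field expectations (Haji-Ali & Tempone, 2018; Szpruch & Tse, 2021). Szpruch et al. (2019) use multilevel estimates inside the coefficients of a McKean–Vlasov equation. In learning, Zhang et al. (2013) debias averages of small estimators by subsampling, and Nitanda et al. (2025) merge independently trained two-layer mean-field networks. Earlier multilevel Monte Carlo training varies the resolution of simulated data (Gerstner et al., 2021; Rowbottom et al., 2025). Our additions are the block-by-block mixed estimate for networks trained by backpropagation, the assembly into one serial network, and the separation from copying.

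The results are asymptotic, and we report no experiments. Our constants come from nested Gronwall estimates and grow very quickly with $T$ and $K_f$. The target is the model reached at horizon $T$, which need not minimize the risk. The theorems therefore do not predict empirical scaling exponents measured while the horizon or the width also grows. The multigrid network is deeper than the network it matches by a factor $\mathcal O(\log^2N)$. Trained embeddings and discontinuous expert routing lie outside our assumptions.

The main open question is whether the product structure in Proposition 2 holds uniformly in $T$ when the limiting training dynamics are stable.

## A Theoretical Analysis

We use the Efron–Stein inequality (Efron & Stein, 1981): the variance of a function of independent variables is at most the sum, over those variables, of its expected conditional variance given all the others. Summing over coordinates extends it to Euclidean-valued functions with the same constant.

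### A.1 Regularity in Gates and Step Sizes

We treat the outcome of an entire training run as a smooth function of its gates and step sizes.

**Lemma 1.** *Let $E,E'$ be finite-dimensional normed spaces, let $F_k:E\times E'\to E$ be $C^4$, and define*

$$y_k=y_{k-1}+w_kF_k(y_{k-1},v).$$

*Give $(y_0,v,w)$ the norm $\|y_0\|+\|v\|+\|w\|_1$. Suppose that at some point $\|w\|_1\le\Gamma$, and that the derivatives of orders $0$ to $4$ of each $F_k$ at $(y_{k-1},v)$ have norm at most $\Gamma$. Then, at that point, the derivatives of orders $1$ to $4$ of $(y_0,v,w)\mapsto y_k$ are bounded by a constant depending only on $\Gamma$.*

*Proof.* We use induction on the order $q$. Fix unit directions $h^1,\dots,h^q$, with $w$-components $\gamma^1,\dots,\gamma^q$. Let $y_k^{(q)}$ be the derivative of $y_k$ in these directions. The product and chain rules give

$$y_k^{(q)}=(I+w_k\,\partial_yF_k)\,y_{k-1}^{(q)}+w_kS_k+\sum_{r=1}^q\gamma^r_k\,S_{k,r}.$$

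Each $S_k$ and $S_{k,r}$ is a sum of boundedly many terms. Every term is a derivative of $F_k$, applied to components of the $h^r$ and to derivatives of $y_{k-1}$ of orders between $1$ and $q-1$. By induction, these sums are bounded by a constant $\Gamma_q$ depending only on $\Gamma$. Since $\|\gamma^r\|_1\le1$ and $\|y_0^{(q)}\|\le1$, iteration gives

$$\|y_k^{(q)}\|\le e^{\Gamma^2}\big(1+(\Gamma+q)\Gamma_q\big).\qquad\square$$

Fix the initial blocks, the samples and the depth coordinates. Let $\theta_k(a,b)$ be the parameters produced by (1)–(2). Let $x(a,b;z)$ be the terminal state of the trained network on input $z$. For a probe $\psi$, put

$$\Psi(a,b):=\sum_ka_k\,\psi\big(\tau_k,\theta_k(a,b)\big).$$

These quantities are defined even when some gates vanish. A block with $a_k=0$ is still updated, but it has no effect on the other blocks, on $x$ or on $\Psi$. A sample with $b_l=0$ has no effect at all.

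**Lemma 2.** *Suppose that $\|a\|_1\le1$ and $\|b\|_1\le T$, and give $(a,b)$ the $\ell^1$ norm. The derivatives of orders $1$ to $4$ of $\theta_k(a,b)$ and $x(a,b;z)$ are bounded by $C$. The derivatives of orders $0$ to $4$ of $\Psi$ are bounded by $C\|\psi\|_*$.*

*Proof.* Give sequences of states, adjoints or block parameters the maximum norm over $k$. Call a map *regular* if its derivatives of orders $1$ to $4$ are bounded by $C$ at the points under consideration. Compositions of regular maps are regular. Throughout training, $\theta_k\in\Theta_R$.

Apply Lemma 1 to the forward pass, with $v=(\theta,a)$ and $w=a$. It shows that $(\theta,a)\mapsto(x_k)_k$ is regular.

By (1), $|\lambda_k|\le K_fe^{K_f}$. The map $\partial_xf(x_{k-1},\theta_k,a_k)^\top\lambda$ therefore has bounded derivatives of orders $0$ to $4$ along the backward pass. Apply Lemma 1 in reverse order, with $v=((x_k)_k,\theta,a)$ and $w=a$. It follows that $(\theta,a)\mapsto(\lambda_k)_k$ is regular. Hence so are $(g_k)_k$ and the bounded map $(U(\theta_k,g_k))_k$.

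Apply Lemma 1 a third time, to the recursion (2), with $y=\theta$, $v=a$ and $w=b$. This proves the claim for $\theta_k(a,b)$. Composition with the forward pass proves it for $x$. Finally, $\Psi$ is the bilinear pairing of $a\in\ell^1$ with $(\psi(\tau_k,\theta_k))_k\in\ell^\infty$, so the product rule gives the last claim. $\square$

### A.2 Two-Grid Consistency

**Lemma 3 (Random halving).** *Let $\sigma\in\{\pm1\}^m$ and $\sigma'\in\{\pm1\}^{m'}$ be independent and uniform. Let $G$ take values in a Euclidean space.*

*(a) Suppose that $G$ is $C^2$ on $[-1,1]^m$, with $|\partial_r^eG|\le\alpha m^{-e}$ for all $r$ and $e\in\{1,2\}$. Then*

$$|\mathbb EG(\sigma)-G(0)|\le\frac{\alpha}{2m},\qquad\mathbb E|G(\sigma)-G(0)|^2\le\frac{2\alpha^2}m.$$

*(b) Suppose that $G(s,s')$ is $C^4$ on $[-1,1]^{m+m'}$, with $|\partial_{s_r}^e\partial_{s'_{r'}}^{e'}G|\le\alpha m^{-e}m'^{-e'}$ for all $r,r'$ and $e,e'\in\{1,2\}$. Define*

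$$\Box G(\sigma,\sigma'):=G(0,0)-G(\sigma,0)-G(0,\sigma')+G(\sigma,\sigma').$$

*Then*

$$|\mathbb E\,\Box G|\le\frac{\alpha}{4mm'},\qquad\mathbb E|\Box G|^2\le\frac{4\alpha^2}{mm'}.$$

*Proof.* (a) Change the coordinates from $0$ to $\sigma_r$ one at a time. At each step the linear Taylor term has mean zero and the remainder is at most $\alpha/(2m^2)$. This gives the first bound.

Given all signs but one, $G(\sigma)$ takes two values at distance at most $2\alpha/m$. By Efron–Stein, its variance is at most $\alpha^2/m$. Adding the squared bias gives the second bound.

(b) Regard $H(s):=G(s,\sigma')-G(s,0)$ as an element of the Euclidean space of functions of $\sigma'$ with the $L^2$ norm. Apply part (a) to $s'\mapsto\partial^e_{s_r}G(s,s')$. For $e\in\{1,2\}$ this gives

$$|\partial_{s_r}^e\mathbb EH(s)|\le\frac{\alpha}{2m'}\,m^{-e},\qquad\|\partial_{s_r}^eH(s)\|_{L^2}\le\alpha\sqrt{2/m'}\;m^{-e}.$$

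Since $\Box G=H(\sigma)-H(0)$, the claims follow by applying (a) to $\mathbb EH$ and to $H$. $\square$

#### Proof of Proposition 2

**(a)** The $r$-th block of a half-network is a uniformly chosen member of the $r$-th pair. Its depth coordinate is therefore uniform on $((r-1)/(L/2),\,r/(L/2))$. The selected initial blocks and samples are independent draws from $P_0$ and $P$, and they are independent of these coordinates. Each half-network thus has the law of a standard network of depth $L/2$, depth coordinates included.

The measure $L^{-1}\sum_k\delta_{(\tau_k,\theta_k^{1e'})}$ is the average of the empirical measures of the two half-networks. Hence, for every $(e,e')$, the corresponding term of $\mu_{ij}$ has mean $(-1)^{e+e'}\nu_{i-e,j-e'}$.

**(b)** First let $i,j\ge1$. Condition on the initial blocks, samples and depth coordinates. Put $m=L/2$ and $m'=D/2$, and define

$$a_{2r-1}(s)=\frac{1+s_r}L,\quad a_{2r}(s)=\frac{1-s_r}L,\qquad b_{2r-1}(s')=\frac{T(1+s'_r)}D,\quad b_{2r}(s')=\frac{T(1-s'_r)}D.$$

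On the cubes, $\|a(s)\|_1=1$ and $\|b(s')\|_1=T$. Encode the coins by $\sigma$ and $\sigma'$. Then $a(0)$ gives the full network and $a(\pm\sigma)$ give the half-networks. Likewise, $b(0)$ gives the full sequence and $b(\sigma')$ gives the half-sequence.

A derivative in $s_r$ is a derivative along a fixed direction of $\ell^1$ norm $1/m$. For $s'_r$ the norm is $T/m'$. By Lemma 2, the function $G(s,s'):=\Psi(a(s),b(s'))$ satisfies Lemma 3(b) with $\alpha=C\|\psi\|_*$. Moreover,

$$\int\psi\,\mathrm d\mu_{ij}=\tfrac12\big[\Box G(\sigma,\sigma')+\Box G(-\sigma,\sigma')\big].$$

The bound follows. If exactly one of $i,j$ is zero, only one set of coins is present and we use Lemma 3(a). If both are zero, the bound is immediate.

**(c)** We have $M_{ij}\le4K_f$, which also settles the case $i=j=0$. Let $i,j\ge1$, condition as before, and fix $k$. Define

$$A=\theta_k^{10}-\theta_k^{00},\qquad A'=\theta_k^{01}-\theta_k^{00},\qquad A''=\theta_k^{00}-\theta_k^{10}-\theta_k^{01}+\theta_k^{11}.$$

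The point $\theta^*=\theta_k^{00}+A+A'$ lies in $\Theta_{3R}$, and $\theta_k^{11}-\theta^*=A''$. Replacing $\theta_k^{11}$ by $\theta^*$ changes $u_k$ by at most $K_f|A''|$ in norm. What remains is a second difference over a parallelogram in $\Theta_{3R}$ with sides $A$ and $A'$. Therefore

$$\|u_k\|\le K_f\big(|A''|+|A|\,|A'|\big).$$

By Lemma 2, we may apply Lemma 3 to $G(s,s'):=\theta_k(a(s),b(s'))$ with $\alpha=C$. The vector $A''$ is one of the two vectors $\Box G(\pm\sigma,\sigma')$. Bounding its square by the sum of both squares gives $\mathbb E|A''|^2\le C/(LD)$. In the same way, $\mathbb E|A|^2\le C/L$ and $\mathbb E|A'|^2\le C/D$.

Under our conditioning, $A$ depends only on $\sigma$ and $A'$ only on $\sigma'$, so they are independent. Thus $\mathbb E\|u_k\|^2\le C/(LD)$. If exactly one index is zero, then $\|u_k\|$ is at most $K_f|A|$ or $K_f|A'|$, and the same bound holds. Jensen's inequality gives $\mathbb EM_{ij}^2\le C/(LD)$. $\square$

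### A.3 The Reference Model

#### Proof of Theorem 1

**Construction of $\nu$.** By Proposition 2(a), $\nu_{ij}=\sum_{i'\le i,\,j'\le j}\mathbb E\mu_{i'j'}$. By part (b), $\int\psi\,\mathrm d\nu_{ij}$ converges for every probe as $i,j\to\infty$. The $\nu_{ij}$ are probability measures on a compact set, where smooth functions are dense among continuous ones. They therefore converge weakly to a probability measure $\nu$.

The first marginal of $\nu$ is uniform, because this holds for each $\nu_{ij}$. Every probe is thus bounded and continuous $\nu$-almost everywhere, and

$$\int\psi\,\mathrm d\nu=\sum_{i,j\ge0}\mathbb E\int\psi\,\mathrm d\mu_{ij}.\tag{4}$$

The field in (3) is bounded, measurable in $t$ and Lipschitz in $x$. Hence (3) has a unique absolutely continuous solution.

**Convergence of standard runs.** Let $\hat\nu=L^{-1}\sum_k\delta_{(\tau_k,\theta_k)}$ be the empirical measure of a standard $(L,D)$ run, so that $\int\psi\,\mathrm d\hat\nu=\Psi$. Setting $a_k=0$ changes $\Psi$ by at most $C\|\psi\|_*/L$ and removes its dependence on $\tau_k$ and on the $k$-th initial block. Setting $b_l=0$ changes it by at most $C\|\psi\|_*/D$ and removes its dependence on sample $l$. Efron–Stein bounds the variance of $\Psi$, while (4) and Proposition 2(b) bound its bias. Together they give

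$$\mathbb E\Big|\int\psi\,\mathrm d(\hat\nu-\nu)\Big|\le C\|\psi\|_*\,(L^{-1}+D^{-1})^{1/2}.\tag{5}$$

Take the probes $\psi_k(t,\theta)=\mathbf 1_{\{t\le k/L\}}f_0(\mathbf x(t),\theta)$. The hidden states of the trained network satisfy

$$x_k-\mathbf x(k/L)=\frac1L\sum_{q\le k}\big[f(x_{q-1},\theta_q,1/L)-f_0(\mathbf x(\tau_q),\theta_q)\big]+\int\psi_k\,\mathrm d(\hat\nu-\nu).$$

Put $\epsilon_k=\mathbb E|x_k-\mathbf x(k/L)|$. Since $\mathbf x$ is $K_f$-Lipschitz, (5) yields

$$\epsilon_k\le\frac CL\sum_{q<k}\epsilon_q+C(L^{-1}+D^{-1})^{1/2}.$$

By Gronwall's inequality, $\mathbb E|x^{L,D}(z)-x^\infty(z)|\to0$ as $L,D\to\infty$.

**The rate.** Put $\Phi_{ij}=\mathbb E\varphi(x^{2^i,2^j}(z))$. By Lemma 2, Lemma 3(a) applies to $s\mapsto\varphi(x(a(s),b(0);z))$. It gives $|\Phi_{ij}-\Phi_{i-1,j}|\le C2^{-i}$ for $i\ge1$. Similarly, $|\Phi_{ij}-\Phi_{i,j-1}|\le C2^{-j}$ for $j\ge1$. Therefore

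$$|\Phi_{i'j'}-\Phi_{ij}|\le C(2^{-i}+2^{-j})\qquad\text{for }i'\ge i,\ j'\ge j.$$

Letting $i',j'\to\infty$ completes the proof. $\square$

#### Proof of Proposition 1

For each $y$, the function $\ell(\cdot,y)/K_f$ belongs to $\mathcal T$. This bounds the loss gap. For each $z$, we have

$$D_{\rm KL}\big(p(\cdot|x^\infty(z))\,\|\,p(\cdot|x)\big)=\sum_yp(y|x^\infty(z))\big[\ell(x,y)-\ell(x^\infty(z),y)\big].$$

As a function of $x$, this also belongs to $\mathcal T$ after division by $K_f$. It vanishes at $x=x^\infty(z)$, which bounds the prediction gap. $\square$

### A.4 Consistency of Interleaving

For a sequence $V=(V_1,\dots,V_Q)$ of $C^2$ vector fields, put $\|V\|:=\sum_q\|V_q\|$. Define

$$y_0=z,\qquad y_q=y_{q-1}+V_q(y_{q-1}),\qquad Y(V):=y_Q.$$

**Lemma 4.** *Let $\varphi\in\mathcal T$. There are vectors $\eta_q$, depending only on $V,z,\varphi$, with $|\eta_q|\le e^{\|V\|}$, such that for every $W$,*

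$$\Big|\varphi(Y(V+W))-\varphi(Y(V))-\sum_q\langle\eta_q,W_q(y_{q-1})\rangle\Big|\le2e^{4(\|V\|+\|W\|)}\|W\|^2.$$

*Proof.* Put $\Lambda=\|V\|+\|W\|$ and $V^s=V+sW$ for $s\in[0,1]$. Differentiating the recursion for $V^s$ with respect to $s$ gives

$$\begin{aligned}
y_q'&=(I+\partial V_q^s)\,y_{q-1}'+W_q,\\
y_q''&=(I+\partial V_q^s)\,y_{q-1}''+\partial^2V^s_q[y'_{q-1},y'_{q-1}]+2\,\partial W_q\,y_{q-1}'.
\end{aligned}$$

Hence $|y_q'|\le e^\Lambda\|W\|$ and $|y_q''|\le(\Lambda e^{3\Lambda}+2e^{2\Lambda})\|W\|^2$. The second derivative of $\varphi(Y(V^s))$ is therefore at most $4e^{4\Lambda}\|W\|^2$ in absolute value. Its first derivative at $s=0$ is the stated sum, with

$$\eta_q=(I+\partial V_{q+1})^\top\cdots(I+\partial V_Q)^\top\nabla\varphi(y_Q).$$

Taylor's formula finishes the proof. $\square$

#### Proof of Theorem 2

Each level has $N2^{-i-j}$ corrections. Each correction costs at most $3\cdot2^{i+j}$ and supplies at most $4\cdot2^{i+j}$ blocks. This gives the bounds on cost and depth.

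The gates have total absolute value of order $J$, so a direct Gronwall estimate would be too weak. We use the cancellation within each slot instead. Fix $z$ and $\varphi\in\mathcal T$.

**Moments of the corrections.** Number the corrections by $c=1,2,\dots$. If correction $c$ has level $(i,j)$, give each of its slots $\kappa$ the weight $\omega_\kappa=2^j/N\le1$. Define

$$Z_c:=\sum_{\kappa\in c}\omega_\kappa\|u_\kappa\|,$$

which is $2^{i+j}/N$ times the size of the correction. The slot weights sum to $J$, and the $Z_c$ are independent. Proposition 2(c) gives

$$Z_c\le C,\qquad\sum_c\mathbb EZ_c\le C\sum_{i,j\ge0}2^{-(i+j)/2}\le C,\qquad\sum_c\mathbb EZ_c^2\le C\frac JN.\tag{6}$$

Since $Z_c$ is bounded, $e^{4Z_c}\le1+CZ_c$. By independence,

$$\mathbb E\,e^{4\sum_cZ_c}\le C,\qquad\mathbb E\big[e^{4\sum_{c'}Z_{c'}}Z_c^2\big]\le C\,\mathbb EZ_c^2.\tag{7}$$

For the second inequality, bound the factor $e^{4Z_c}$ by a constant and factor the remaining expectation.

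**From blocks to slots.** Put $h=1/N$. A block with gate $\pm h$ maps $x$ to $x\pm hf_0(x,\theta)+\mathcal O(h^2)$, uniformly in $x$. One group of slot $\kappa$ therefore maps $x$ to $x+hu_\kappa(x)+\mathcal O(h^2)$.

The group is repeated $\omega_\kappa/h$ times. During these repetitions the state moves by at most $\omega_\kappa\|u_\kappa\|+C\omega_\kappa h$. Since $\omega_\kappa\|u_\kappa\|\le C$, the whole slot differs from the map $x\mapsto x+\omega_\kappa u_\kappa(x)$ by at most

$$\omega_\kappa^2\|u_\kappa\|^2+C\omega_\kappa h.$$

Let $\tilde x$ be the result of applying these simpler maps to $z$ in depth order. Their Lipschitz constants are at most $1+\omega_\kappa\|u_\kappa\|$. Propagating the local errors through them gives

$$|\hat x^N(z)-\tilde x|\le e^{\sum_cZ_c}\Big(\sum_cZ_c^2+C\frac JN\Big).$$

By (6) and (7),

$$\mathbb E|\hat x^N(z)-\tilde x|\le CJ/N.\tag{8}$$

**A common grid.** Split $[0,1]$ into $Q$ equal intervals $I_1,\dots,I_Q$. For a signed measure $\mu$ on $[0,1]\times\Theta_R$, define a sequence of fields by

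$$V[\mu]_q(x):=\int_{I_q\times\Theta_R}f_0(x,\theta)\,\mu(\mathrm dt,\mathrm d\theta).$$

If correction $c$ has level $(i,j)$ and measure $\mu^c$, put $W^c:=(2^{i+j}/N)\,V[\mu^c]$. Let $W:=\sum_cW^c$. Then $\|W^c\|\le Z_c$ and $\|\mathbb EW^c\|\le\mathbb EZ_c$. The next two estimates are uniform in $Q$.

**Sampling error.** Following Lindeberg's method, replace the corrections by their means one at a time. Put

$$H^c:=\sum_{c'<c}W^{c'}+\sum_{c'>c}\mathbb EW^{c'}.$$

Then

$$\mathbb E\varphi(Y(W))-\varphi(Y(\mathbb EW))=\sum_c\mathbb E\big[\varphi(Y(H^c+W^c))-\varphi(Y(H^c+\mathbb EW^c))\big].$$

Expand both terms around $H^c$ by Lemma 4. The linear terms have the same expectation, because $W^c$ is independent of $H^c$. Also $\|H^c\|\le\sum_{c'\ne c}Z_{c'}+C$. By (7), the two remainders have expectation at most $C\,\mathbb EZ_c^2$. Summing and using (6), we obtain

$$\big|\mathbb E\varphi(Y(W))-\varphi(Y(\mathbb EW))\big|\le CJ/N.\tag{9}$$

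**Omitted levels.** We have $\mathbb EW=\sum_{i+j\le n}V[\mathbb E\mu_{ij}]$. Applying (4) to the probes $\mathbf 1_{I_q}(t)f_0(x,\theta)$ shows that, pointwise in $x$,

$$V[\nu]-\mathbb EW=\sum_{i+j>n}V[\mathbb E\mu_{ij}].$$

Each summand has norm at most $\mathbb EM_{ij}\le C2^{-(i+j)/2}$. The series therefore converges in norm, and

$$\|V[\nu]-\mathbb EW\|\le C(n+1)N^{-1/2}\le C.$$

Expand $\varphi(Y(\mathbb EW))$ around $V[\nu]$ by Lemma 4, noting that $\|V[\nu]\|\le K_f$. The remainder is at most $C(n+1)^2/N$. The linear term equals $-\sum_{i+j>n}\mathbb E\int\psi\,\mathrm d\mu_{ij}$, where

$$\psi(t,\theta)=\langle\eta_q,f_0(y_{q-1},\theta)\rangle\qquad\text{for }t\in I_q.$$

This is a deterministic probe with $\|\psi\|_*\le C$. By Proposition 2(b), the linear term is at most $C\sum_{i+j>n}2^{-i-j}=C(n+3)/N$ in absolute value. Hence

$$\big|\varphi(Y(\mathbb EW))-\varphi(Y(V[\nu]))\big|\le CJ/N.\tag{10}$$

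**Conclusion.** Let $Q\to\infty$ with $N$ fixed. The depth coordinates are almost surely distinct. Thus each interval eventually contains at most one of them, and then $Y(W)=\tilde x$. Since $|Y(W)-z|\le CJ$, dominated convergence gives $\mathbb E\varphi(Y(W))\to\mathbb E\varphi(\tilde x)$.

The recursion defining $Y(V[\nu])$ approximates (3) with local error at most $K_f^2/Q^2$. Hence $Y(V[\nu])\to x^\infty(z)$. Combining (8), (9) and (10) gives $\operatorname{err}(\hat x^N)\le CJ/N$.

Given $B\ge3$, choose the largest $n$ with $3JN\le B$. Then $J\le C\log^2B$ and $N\ge B/(C\log^2B)$. Proposition 1 gives the final claim. $\square$

### A.5 Lower Bounds

#### Proof of Theorem 3

Write $\operatorname{sg}(w)=1/(1+e^{-w})$, and let $\operatorname{kl}(q,q')$ be the KL divergence between two Bernoulli laws. We use the standard bounds (Tsybakov, 2009, Chapter 2)

$$2(q-q')^2\le\operatorname{kl}(q,q')\le\frac{(q-q')^2}{q'(1-q')}.$$

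**The instance.** Fix an even integer $d\ge2$. Fix a smooth function $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. A state is $x=(v_0,\dots,v_d,w)$, and a parameter is $\theta=(\beta,\vartheta)\in\mathbb R\times\mathbb R^d$. The only nonzero component of $f$ is its $w$-component,

$$\beta\sin v_0+\sum_{r=1}^d\zeta\big(100|\vartheta-e_r|^2\big)\sin v_r,$$

where $e_1,\dots,e_d$ is the standard basis. Labels are binary, with $p(1|x)=\operatorname{sg}(w)$. Take $P_0$ uniform on the points $(0,e_r)$, and set $U(\theta,g)=-\zeta(|g|^2)g$ and $T=40$.

The $d$ summands have disjoint supports in $\vartheta$. The operator norms of the derivatives of our radial cutoffs do not depend on dimension. Assumptions 1 and 2 therefore hold with absolute constants.

Put $\delta=1/(10\sqrt d)$. The two data laws are indexed by $q=\frac12\pm\delta$. Every input has $w=0$, and each of the following cases has probability $\frac12$.

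- *Sign input.* Here $v_0=0$ and $v_r=\pi s_r/2$, with independent uniform signs $s_r$. The label is Bernoulli with mean $\operatorname{sg}(\bar s)$, where $\bar s=d^{-1}\sum_rs_r$.
- *Bias input.* Here $v_0=\pi/2$ and $v_1=\dots=v_d=0$. The label is Bernoulli with mean $q$.

**The reference model.** In a standard run the gradient in $\vartheta$ vanishes, so each $\vartheta_k$ keeps its initial value. By the law of large numbers and Theorem 1, the reference logit on a sign input is $\bar s$. The reference prediction there is the true label distribution. Sign inputs consequently make equal, nonnegative contributions to $\Delta_{\rm loss}$ and $\Delta_{\rm KL}$.

All blocks share the same $\beta$, and clipping is inactive. On a bias input the update is

$$\beta\leftarrow\beta-(T/D)\big(\operatorname{sg}(\beta)-y\big),$$

and on a sign input $\beta$ does not change. This is Euler's scheme for

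$$\dot\beta=-\tfrac12\big(\operatorname{sg}(\beta)-q\big),\qquad\beta(0)=0,$$

plus a martingale of variance $\mathcal O(1/D)$. By Gronwall's inequality, it converges to the solution as $D\to\infty$. The reference prediction on the bias input is thus $q_\infty=\operatorname{sg}(\beta(T))$.

Along the solution, $\operatorname{sg}(\beta)$ lies between $\frac12$ and $q$, so $\operatorname{sg}'(\beta)\ge0.24$. It follows that

$$|q_\infty-q|\le\delta e^{-0.12T}\le\frac\delta{100},\qquad\operatorname{kl}(q,q_\infty)\le\frac{\delta^2}{2000}.\tag{11}$$

If a procedure predicts $\hat q$ on the bias input, that input contributes $\frac12\mathbb E\operatorname{kl}(q_\infty,\hat q)$ to $\Delta_{\rm KL}$. It contributes $\frac12[\mathbb E\operatorname{kl}(q,\hat q)-\operatorname{kl}(q,q_\infty)]$ to $\Delta_{\rm loss}$.

**Too few samples.** Suppose that a procedure reads at most $d/2$ samples. We use Le Cam's two-point argument. The KL divergence between the two laws of $d/2$ samples is at most

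$$\frac d2\cdot\frac12\cdot\frac{(2\delta)^2}{0.24}<0.05.$$

By Pinsker's inequality, their total variation distance is below $\frac12$. For one of the two values of $q$, the event $(\hat q-\frac12)(q-\frac12)\le0$ therefore has probability at least $\frac14$.

On this event, $|\hat q-q|\ge\delta$ and $|\hat q-q_\infty|\ge0.99\delta$. Using (11), we obtain

$$\min\{\Delta_{\rm loss},\Delta_{\rm KL}\}\ge\frac12\cdot0.49\,\delta^2\ge\frac1{500d}.\tag{12}$$

Taking $d=2B$ proves (a).

**Too few initial blocks.** Suppose that a copying procedure starts with $L_0\le d/2$ blocks. If $\vartheta$ is a multiple of $e_r$, then $|\vartheta-e_{r'}|\ge1$ for every $r'\ne r$. Only the $r$-th summand of $f$ can be nonzero near such a point, and its gradient in $\vartheta$ is again a multiple of $e_r$.

By the zero-respecting condition and induction, every $\vartheta_k$ stays on the coordinate axis of its initial ancestor. On sign inputs, the final network therefore depends on at most $d/2$ of the signs.

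Condition on the network and on those signs of the test input. The prediction is then fixed, while $\bar s$ has variance at least $1/(2d)$. Since $\operatorname{sg}'\ge0.19$ on $[-1,1]$, the variance of $\operatorname{sg}(\bar s)$ is at least $0.19^2/(2d)$. Sign inputs thus contribute at least

$$\frac12\cdot2\cdot\frac{0.19^2}{2d}\ge\frac1{60d}$$

to both gaps. By (11), the bias input contributes at least $-\delta^2/4000$ to either gap. So both gaps are again at least $1/(500d)$.

**Combining the cases.** Take $d=2\lceil\sqrt B\rceil\le4\sqrt B$. If $L_0\le d/2$, the preceding case applies. Otherwise every sample costs more than $d/2$, so the procedure reads at most $2B/d\le d/2$ samples and (12) applies. In both cases, under one of the two laws, both gaps are at least

$$\frac1{500d}\ge\frac1{2000\sqrt B}.$$

This proves (b). $\square$
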